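# Critical Damping Marks the Limit of Two-Scenario Robust Optimization in Lumped Dissipative Flow Networks with Inertia

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider flows over a lumped network whose nodes have storage and whose edges have inertia and nonlinear dissipation, with slopes bounded away from zero. Withdrawals vary arbitrarily in time within prescribed intervals. Vuffray, Misra and Chertkov showed that two extreme scenarios determine the static robust maximum profit problem. We determine how much inertia this reduction tolerates. Each node has an explicit critical storage, which depends only on its incident edges. If every node has at least this storage, two steady states bound all transient potentials and terminal flows, on any graph and with no safety margin. The condition is necessary if the conclusion is to hold for every choice of terminals and of dissipation functions with the given slope bounds. We then give two constructions, with piecewise-linear dissipation, in which every node retains any fixed fraction $\theta<1$ of its critical storage. In the first, the two scenarios underestimate the range of a potential by a factor exponential in the number of nodes. In the second, checking the worst-case cost of a given operating point is coNP-hard. We illustrate the positive result on discretized gas networks whose flows stay away from zero.

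## I. Introduction

Operators of gas and water networks choose injections and pressure settings before they know what their customers will withdraw. Vuffray, Misra and Chertkov [1] formulated this task as a robust maximum profit problem over a dissipative flow network. Their Aquarius theorem implies that steady potentials are monotone in the withdrawals. A box of uncertain withdrawals can therefore be replaced by two of its corners.

The gas equations in [1] contain an inertial term, which vanishes in steady state, and that paper asks for a dynamic form of the Aquarius principle. Such forms were obtained for lumped networks [2] and for parabolic equations on graphs [3], [4]. All of them omit inertia. The simulations in [4] indicate that the ordering survives slow transients but fails for fast ones. An uncertain withdrawal need not vary slowly, so it is natural to look for a condition on the network itself.

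We find the exact condition for lumped networks. Theorem 1 shows that the static program of [1] remains exact under arbitrarily fast withdrawals when every node is overdamped, in a sense defined below. It also shows that no weaker condition on a node and its incident edges suffices. Theorems 2 and 3 show that, in the worst case, the failure is abrupt. If nodes may fall short of critical storage by one percent, the two scenarios can be wrong by an exponential factor, and verifying an operating point becomes coNP-hard. These two lower bounds use general dissipation functions, as allowed in [1]. We do not prove them for quadratic friction.

The idea that strong damping restores an order in modified coordinates is known. Baesens and MacKay [5] proved this for cooperative networks of second-order units, and the exponential ordering of Smith and Thieme [6] plays a similar role for delay equations. General criteria for monotonicity on polyhedral cones appear in [7]. In [5], inertia and damping belong to the nodes. Here they belong to the edges, differ from edge to edge, and the damping is nonlinear, so the flows cannot in general be eliminated to reach that setting.

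Geometric amplification along a chain is familiar as string instability [8]. Our example borrows a different mechanism, that of the hydraulic ram: its stages, linearized and taken in isolation, amplify no frequency. Static robust feasibility is coNP-hard for the uncertainty sets defined by gas bookings [9]. Our hardness result concerns boxes, for which static verification is easy.

Section II gives the model and the main statements. Section III proves the dynamic Aquarius theorem and the necessity of its hypothesis. Sections IV and V contain the two constructions. Section VI treats natural gas, and Section VII lists open questions.

## II. Formulation and the Main Results

### A. Dissipative Flow Networks with Inertia

Let $G=(V,E)$ be a finite connected graph, with each edge listed in both directions, and let $\partial i$ denote the neighbors of $i$. The nodes are divided into sources $S$, customers $R$ and terminals $T\neq\emptyset$. Node $i$ has potential $\pi_i$ and production $q_i$, with negative production meaning withdrawal. The flows satisfy $\phi_{ij}=-\phi_{ji}$ and

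$$C_i\dot\pi_i=q_i-\sum_{j\in\partial i}\phi_{ij},\qquad i\notin T,\tag{1}$$

$$L_{ij}\dot\phi_{ij}=\pi_i-\pi_j-f_{ij}(\phi_{ij}),\qquad (i,j)\in E.\tag{2}$$

Here $C_i>0$ is the storage of a node and $L_{ij}=L_{ji}>0$ is the inertia of an edge. A terminal has a prescribed potential, and its production is $q_i=\sum_j\phi_{ij}$. These equations describe, for example, rigid water columns joining open tanks, or inductive lines joining capacitive buses.

The dissipation functions are locally Lipschitz and satisfy $f_{ij}(x)=-f_{ji}(-x)$. We assume that, for constants $r_{ij}=r_{ji}>0$,

$$f_{ij}(x)-f_{ij}(y)\ge r_{ij}(x-y)\qquad\text{for }x\ge y.\tag{3}$$

Constant data determine a unique steady state [1, Theorem 2]. For bounded measurable productions, solutions exist for all $t\ge0$. Indeed, the quadratic energy $W$ of the deviation from a steady state satisfies $\dot W\le \mathrm{const}\cdot\sqrt W$.

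Define the *critical storage* of node $i$ by

$$C_i^*:=\min_{0<\lambda<\min_j r_{ij}/L_{ij}}\ \frac1\lambda\sum_{j\in\partial i}\frac1{r_{ij}-\lambda L_{ij}}.\tag{4}$$

The minimum exists because the expression diverges at both ends of the interval. We call the node *overdamped* if $C_i\ge C_i^*$. When its edges have a common ratio $r_{ij}/L_{ij}$, formula (4) gives $C_i^*=4\sum_jL_{ij}/r_{ij}^2$. In general $C_i^*$ is nonincreasing in the $r_{ij}$ and tends to zero with the inertias.

### B. Robust Maximum Profit under Time-Varying Withdrawals

As in [1], the operator fixes $q_S$, $\pi_T$ and $f\in\mathcal F$. The cost is

$$c(q_S,q_T)=\sum_{i\in S}g_i(q_i)-\sum_{i\in T}h_i(q_i),$$

where each $h_i$ is nondecreasing. Customer productions lie in the box $Q=\prod_{i\in R}[\underline q_i,\overline q_i]$, whose intervals may be single points.

A trajectory is *admissible* if it starts at the steady state of some point of $Q$ and is driven by a measurable $q_R(t)\in Q$. The dynamic robust problem is

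$$\begin{aligned}&\underset{q_S,\pi_T,f,x}{\text{minimize}}\quad x\\ &\text{subject to}\quad c(q_S,q_T(t))\le x,\qquad \underline\pi_i\le\pi_i(t)\le\overline\pi_i\quad(i\in V),\end{aligned}\tag{5}$$

with the constraints imposed at all times along all admissible trajectories.

Let the superscripts $-$ and $+$ denote the steady states for $\underline q_R$ and $\overline q_R$. The network has the *two-scenario property* if every admissible trajectory satisfies

$$\pi_i^-\le\pi_i(t)\le\pi_i^+\quad(i\notin T),\qquad q_i^+\le q_i(t)\le q_i^-\quad(i\in T).\tag{6}$$

**Theorem 1 (Exact Threshold).**

*(a) If every non-terminal node is overdamped, the two-scenario property holds for all $Q$, $q_S$, $\pi_T$ and all $f$ satisfying (3). If every $f\in\mathcal F$ satisfies (3), problem (5) is then equivalent to the static two-scenario program of [1, Theorem 1].*

*(b) If $C_i<C_i^*$ at some node, the property fails for $R=\{i\}$, $T=V\setminus\{i\}$, $Q=[-1,1]$ and the linear functions $f_{jk}(\phi)=r_{jk}\phi$.*

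Thus the property holds for all choices of terminals and all functions satisfying (3) if and only if every node is overdamped. For one particular terminal set, we claim only sufficiency.

In the next two theorems, $r_{ij}$ is the smallest slope of $f_{ij}$.

**Theorem 2 (Exponential Overshoot).** *For every $\theta\in(0,1)$ there is $\mu>1$ with the following property. For each $n\ge2$ there is a network on the path $0,1,\dots,n$, with one terminal $\pi_0=0$, one uncertain production $q_1\in[-1,0]$, and $q_2=\dots=q_n=0$, such that:*

*(a) $C_i\ge\theta C_i^*$ for $i\ge1$, and each dissipation function has at most two linear pieces;*

*(b) $\pi_i^-=-1$ and $\pi_i^+=0$ for $i\ge1$, and every constant $q_1\in[-1,0]$ applied from rest keeps all potentials in $[-1,0]$;*

*(c) some admissible trajectory starting from rest reaches $\pi_n\ge\mu^{n-1}/10-1$.*

By (b), simulating the two extreme withdrawals from rest in the full dynamic model does not reveal the overshoot either. The parameters of this example range over many orders of magnitude.

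**Theorem 3 (Loss of Tractability).** *Fix $\theta\in(0,1]$. Consider networks with rational data, piecewise-linear dissipation functions, linear costs, and $C_i\ge\theta C_i^*$ for all $i\notin T$. Deciding whether a given point $(q_S,\pi_T,f,x)$ is feasible for (5) takes polynomial time if $\theta=1$, and is coNP-hard if $\theta<1$.*

## III. Monotonicity Properties of Networks with Inertia

### A. An Invariant Cone

With inertia, a flow can keep draining a node after the potential difference that drove it has disappeared. We control this effect by bounding the excess flow out of a node by a multiple of its excess potential. The next theorem is stated for the linear equations obeyed by the difference of two trajectories. Its coefficients $a_{ij}$ equal one except in Section VI.

**Theorem 4 (Dynamic Aquarius Theorem).** *Let $x_i$ and $y_{ij}=-y_{ji}$ be locally absolutely continuous, with $x_i\equiv0$ for $i\in T$. Suppose that*

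$$C_i\dot x_i=d_i-\sum_{j\in\partial i}y_{ij}\quad(i\notin T),\qquad L_{ij}\dot y_{ij}=a_{ij}x_i-a_{ji}x_j-\rho_{ij}y_{ij},$$

*where $d_i(t)\ge0$, $0\le a_{ij}(t)\le\bar a$ and $\rho_{ij}(t)\ge r_{ij}$ are measurable and locally bounded. Suppose that for each $i\notin T$ there is $\lambda_i\in(0,\min_j r_{ij}/L_{ij})$ such that*

$$\kappa_{ij}:=\frac{\bar a}{r_{ij}-\lambda_iL_{ij}}\qquad\text{satisfy}\qquad K_i:=\sum_{j\in\partial i}\kappa_{ij}\le\lambda_iC_i.\tag{7}$$

*Set $\kappa_{ij}=0$ for $i\in T$. If the inequalities*

$$x_i\ge0\quad(i\in V),\qquad y_{ij}\le\kappa_{ij}x_i\quad((i,j)\in E)\tag{8}$$

*hold at time zero, they hold at all later times.*

*Proof.* Introduce one slack variable $z_{ij}=\kappa_{ij}x_i-y_{ij}$ for each direction of each edge. For $i\notin T$, substitution gives

$$C_i\dot x_i=d_i-K_ix_i+\sum_{k\in\partial i}z_{ik},$$

$$L_{ij}\dot z_{ij}=\frac{L_{ij}\kappa_{ij}}{C_i}\Big(d_i+\sum_{k\in\partial i}z_{ik}\Big)-\rho_{ij}z_{ij}+a_{ji}x_j+\Big[\kappa_{ij}\Big(\rho_{ij}-\frac{L_{ij}K_i}{C_i}\Big)-a_{ij}\Big]x_i.$$

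By (7), the square bracket is at least $\kappa_{ij}(r_{ij}-\lambda_iL_{ij})-\bar a=0$. For $i\in T$ we have

$$L_{ij}\dot z_{ij}=a_{ji}x_j-\rho_{ij}z_{ij}.$$

Hence $w=(x,z)$ solves a linear system whose forcing and off-diagonal coefficients are nonnegative. On a bounded time interval, multiplying $w$ by $e^{Nt}$ with $N$ large makes the diagonal coefficients nonnegative too. Every Picard iterate starting from $w(0)\ge0$ is then nonnegative, and so is the solution. ∎

### B. Reduction to Two Scenarios

*Proof of Theorem 1(a).* Take two trajectories with the same $f$ and $\pi_T$, and with $q_i\ge q_i^*$ for $i\notin T$. Put

$$x=\pi-\pi^*,\qquad y=\phi-\phi^*,\qquad d=q-q^*.$$

These satisfy the equations of Theorem 4 with $a_{ij}=\bar a=1$. The coefficient $\rho_{ij}$ is the secant slope of $f_{ij}$, taken to be $r_{ij}$ when $y_{ij}=0$. A minimizer in (4) satisfies (7).

If both states are steady, then $x\ge0$ by [1, Corollary 4], and

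$$y_{ij}=\frac{x_i-x_j}{\rho_{ij}}\le\frac{x_i}{r_{ij}}\le\kappa_{ij}x_i.\tag{9}$$

So (8) holds initially when we compare the upper steady state with an admissible trajectory. It also holds initially when we compare that trajectory with the lower steady state. Theorem 4 gives the potential bounds in (6). At a terminal, (8) reads $y_{ij}\le0$, and summing over $j$ gives the production bounds.

Since the $h_i$ are nondecreasing, the constraints of (5) now follow from

$$\underline\pi\le\pi^-,\qquad\pi^+\le\overline\pi,\qquad c(q_S,q_T^+)\le x.\tag{10}$$

They also imply (10), because both steady states are admissible trajectories. Minimizing $x$ subject to (10) is the program of [1]. ∎

The quadratic law $\phi|\phi|$ has zero slope at the origin, so it does not satisfy (3) globally. A local bound is enough, and it can be checked from the two steady states.

**Corollary 5 (Local Slope Bounds).** *Let the $f_{ij}$ be locally Lipschitz increasing bijections of $\mathbb R$ that satisfy (3) on*

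$$I_{ij}:=f_{ij}^{-1}\big([\pi_i^--\pi_j^+,\ \pi_i^+-\pi_j^-]\big).$$

*If every non-terminal node is overdamped, then (6) holds.*

*Proof.* Extend each $f_{ij}$ from $I_{ij}$ continuously, with slope $r_{ij}$ outside that interval. By static monotonicity, all steady flows for $q_R\in Q$ lie in $I_{ij}$, so these steady states are unchanged. Theorem 1(a) gives (6) for the modified network. By (2), its flows cannot leave the intervals $I_{ij}$. Its admissible trajectories are therefore those of the original network. ∎

### C. Necessity of Critical Storage

We use Landau's theorem [10, Chapter II, Theorem 5b]: if the Laplace transform of a nonnegative function has a finite abscissa of convergence, that real point is a singularity of the transform.

*Proof of Theorem 1(b).* By linearity we may set the terminal potentials to zero. The impulse response $k$ from $q_i$ to $\pi_i$ has $k(0)=1/C_i$ and transform

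$$\hat k(s)=\Big(C_is+\sum_{j\in\partial i}\frac1{r_{ij}+L_{ij}s}\Big)^{-1}.$$

The expression in parentheses has positive real part for $\operatorname{Re}s\ge0$, so $k$ decays exponentially.

Let $\gamma=\min_jr_{ij}/L_{ij}$. Since $C_i<C_i^*$, the same expression is positive on $(-\gamma,0]$, and it diverges as $s\downarrow-\gamma$. Thus $\hat k$ has no pole on $[-\gamma,\infty)$, and $\hat k(-\gamma)=0$.

If $k$ were nonnegative, Landau's theorem would put its abscissa of convergence below $-\gamma$. We would then have

$$0=\hat k(-\gamma)=\int_0^\infty e^{\gamma t}k(t)\,dt>0.$$

So $k$ takes negative values, and $\int_0^{t_0}|k|>\hat k(0)$ for some $t_0$. Starting from rest, the production $q_i(t)=\operatorname{sgn}k(t_0-t)$ gives $\pi_i(t_0)>\hat k(0)=\pi_i^+$. ∎

## IV. Exponential Overshoot: A Cascade of Hydraulic Rams

A slightly underdamped node overshoots a rising input by a small amount. An edge that strongly resists reverse flow traps the overshoot and presents it to the next node. To obtain a fixed gain at every stage, we make each input finish rising within half a period of the node it drives. This holds if successive stages are slower by a factor greater than two. On the other hand, (4) permits a weakly coupled stage to be slower by a factor of two at almost no cost in storage. We therefore take the factor just above two.

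### A. One Stage

Choose $b\in(2,3)$ and $\omega\in(0,1]$ such that, with $\nu^2=1+\omega^2$,

$$\frac{4(b-1)}{b^2\nu^2}>\theta.\tag{11}$$

Let $P$ be the half-period of $\sin\omega t$, so that $P>3$. Put

$$\sigma=\frac1{b-1}\in\Big(\frac12,1\Big),\qquad\mu=1+e^{-2P}\cos\frac{\omega\sigma P}2>1.$$

**Lemma 6 (Gain of One Stage).** *Let $u$ be Lipschitz and nondecreasing, with $u(0)=0$ and $u(t)=U>0$ for $t\ge\sigma P$. Let*

$$\ddot a+2\dot a+\nu^2a=\nu^2u,\qquad a(0)=\dot a(0)=0.$$

*There is $t_*\in[P,b\sigma P]$ such that $\dot a\ge0$ on $[0,t_*]$, $\dot a(t_*)=0$ and $a(t_*)\ge\mu U$.*

*Proof.* Variation of constants gives

$$\dot a(t)=\frac{\nu^2}{\omega}\int_0^te^{-(t-t')}\sin\big(\omega(t-t')\big)\,\dot u(t')\,dt',$$

which is nonnegative for $t\le P$. Let $Z=\int_0^{\sigma P}e^{(1-\mathrm i\omega)t'}\dot u(t')\,dt'$. The phases of the integrand lie in an arc shorter than a half-circle. Hence $Z=|Z|e^{-\mathrm i\omega t_1}$ for some $t_1\in[0,\sigma P]$. Projection onto the bisector of the arc gives $|Z|\ge U\cos(\omega\sigma P/2)$.

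For $t\ge\sigma P$,

$$\dot a(t)=\frac{\nu^2}{\omega}|Z|e^{-t}\sin\big(\omega(t-t_1)\big).$$

This stays nonnegative until it vanishes at $t_*=P+t_1\le(1+\sigma)P=b\sigma P$. At that time the differential equation gives

$$a(t_*)-U=-\ddot a(t_*)/\nu^2=|Z|e^{-t_*}\ge(\mu-1)U.\qquad∎$$

### B. The Cascade

*Proof of Theorem 2.* Index the edge $(k-1,k)$ by $k$. For $M\ge3$ and $\delta\in(0,1)$ to be chosen, set

$$\tau_k=b^{k-1},\qquad r_k=\delta^{1-k},\qquad L_k=r_k\tau_k/2.$$

Take $C_1=4$ and $f_1(\phi)=\phi$. For $k\ge2$, writing $[v]_-=\max(-v,0)$, take

$$C_k=\frac{2\tau_k}{\nu^2r_k},\qquad f_k(\phi)=r_k\big(\phi-M[\phi]_-\big).$$

*Step 1: storage.* Substituting $\lambda=x/\tau_k$ in (4) gives $C_k^*\le(2\tau_k/r_k)\Gamma(\delta)$, where

$$\Gamma(\delta)=\min_{0<x<2/b}\frac1x\Big(\frac1{2-x}+\frac\delta{2-bx}\Big)\ \longrightarrow\ \frac{b^2}{4(b-1)}<\frac98\qquad(\delta\to0).$$

By (11), assertion (a) holds for all small $\delta$, whatever $M$ is. For such $\delta$, node 1 is also overdamped.

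*Step 2: constant withdrawals.* In steady state only edge 1 carries flow, so $\pi_k=q_1$ for all $k\ge1$.

Consider the linear network in which each edge $k\ge2$ has slope $(1+M)r_k$. Node 1 remains overdamped. The other nodes are overdamped as well, as the choice $\lambda=1/\tau_k$ shows:

$$\frac1{2M+1}+\frac\delta{2M+2-b}\le\frac17+\frac15<\frac1{\nu^2}.$$

Apply a constant $q_1\in[-1,0]$ from rest. The potentials stay in $[-1,0]$ by Theorem 1(a). Comparing the trajectory with a delayed copy of itself by Theorem 4 shows that they are nonincreasing in time. Therefore

$$\phi_k=\sum_{j\ge k}C_j\dot\pi_j\le0\qquad(k\ge2),$$

and the trajectory also solves the nonlinear network. This proves (b).

The potentials converge because they are monotone and bounded. The flows then converge by (2), so the trajectory tends to the steady state.

*Step 3: release with ideal valves.* Now start at the steady state for $q_1=-1$. Put $u_k=\pi_k+1$, $v_k=r_k\phi_k$, $w=1-\phi_1$ and $d=q_1+1$. The equations become

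$$4\dot u_1=d-w-\delta v_2,\qquad\tfrac12\dot w=u_1-w,$$

$$\frac{2\tau_k}{\nu^2}\dot u_k=v_k-\delta v_{k+1},\qquad\frac{\tau_k}2\dot v_k=u_{k-1}-u_k-v_k+M[v_k]_-\quad(k\ge2),\tag{12}$$

with zero initial data and $v_{n+1}=0$. This system also makes sense for $\delta=0$, which we assume for now.

Prescribe $u_1^\circ(t)=\min(t,1)/5$. Then $0\le w\le1/5$, so the input $d=4\dot u_1^\circ+w$ that produces it lies in $[0,1]$. Fix this input.

We construct $u_k^\circ$ inductively so that it is Lipschitz, nondecreasing and constant after time $\sigma P\tau_{k+1}$. These properties hold for $k=1$. Given $u_{k-1}^\circ$, apply Lemma 6 with time measured in units of $\tau_k$. Let $u_k^\circ$ equal $a$ until $t_*$ and remain constant afterwards. The induction continues because $b\sigma P\tau_k=\sigma P\tau_{k+1}$. At $t_0=\sigma Pb^n$ we obtain

$$u_n^\circ(t_0)\ge\mu^{n-1}/5.$$

Set $v_k^\circ=2\tau_k\dot u_k^\circ/\nu^2\ge0$. These functions solve (12) with $\delta=0$ and with $M[v_k]_-$ replaced by a bounded function $\zeta_k$. This function is zero before stage $k$ stops and equals $u_k^\circ-u_{k-1}^\circ$ afterwards. In particular $\zeta_k\ge0$ and $\zeta_kv_k^\circ=0$.

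*Step 4: finite parameters.* Keep $\delta=0$ and let $M$ be finite. Write $e_k=u_k-u_k^\circ$ and $e_k'=v_k-v_k^\circ$. Then

$$e_k'\big(M[v_k]_--\zeta_k\big)\le-M[v_k]_-^2+\zeta_k[v_k]_-\le\frac{\zeta_k^2}{4M}.$$

Consequently

$$\frac{d}{dt}\Big(\frac{\tau_k}{\nu^2}e_k^2+\frac{\tau_k}4(e_k')^2\Big)\le e_k'e_{k-1}-(e_k')^2+\frac{\zeta_k^2}{4M}\le\frac{e_{k-1}^2}4+\frac{\zeta_k^2}{4M}.$$

Since $e_1=0$, induction on $k$ shows that $e_k\to0$ uniformly on $[0,t_0]$ as $M\to\infty$. Fix $M\ge3$ such that $u_n(t_0)>\mu^{n-1}/10$.

Solutions depend continuously on $\delta$ and on the initial state. Fix $\delta>0$ small enough to retain this inequality and Step 1. Finally, start from rest, hold $q_1=-1$ for a long time, and then apply $q_1=d-1$. By Step 2, the state at release is as close to the steady state as we wish. This proves (c). ∎

## V. Hardness below Critical Storage

In an overdamped network, one withdrawal history maximizes all potentials at once. Below the threshold, two nodes can require incompatible histories from the same customer. We use these conflicts to encode a graph.

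*Proof of Theorem 3.* For $\theta=1$ it suffices to check (10). Each steady flow minimizes a separable, strictly convex, piecewise-quadratic energy subject to flow conservation. Splitting each flow into its pieces gives a convex quadratic program, which can be solved exactly in polynomial time [11].

Let $\theta<1$. We reduce from the independent set problem in graphs of maximum degree three, which is NP-complete [12]. Let $H$ be such a graph, with $m$ vertices, none isolated. Write $n_u$ for the degree of $u$ and $\alpha(H)$ for the independence number. Color $H$ greedily with numbers $\tau_u\in\{1/5,2/5,3/5,4/5\}$, so that adjacent vertices get different numbers. All constants below depend only on $\theta$.

*Step 1: conflicting responses.* Fix a rational $\omega>0$ with $\theta\nu^2<1$, where $\nu^2=1+\omega^2$. For each color $\tau$, define $k_\tau$ by

$$\hat k_\tau(s)=\frac{\nu^2(s+2)}{(s^2+2s+\nu^2)(1+\tau s)^2}.$$

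Its dominant poles are $-1\pm\mathrm i\omega$. Hence $e^tk_\tau(t)$ approaches a nonzero sinusoid, whose phase is a constant minus $2\arg(1-\tau+\mathrm i\tau\omega)$. This argument is an acute angle that increases strictly with $\tau$. Responses of different colors therefore have opposite signs on some interval, and

$$\Delta:=\min_{\tau\ne\tau'}\big(\|k_\tau\|_1+\|k_{\tau'}\|_1-\|k_\tau+k_{\tau'}\|_1\big)>0.$$

Fix a rational $\eta\in(0,\Delta/30]$. Put $A_u=\|k_{\tau_u}\|_1$, and choose a rational $B_u\in[A_u-4\eta,A_u-3\eta]$ depending only on the color. For $\varepsilon\in(0,1]$, define

$$\chi_u(p)=\min\big\{1,\max\{0,(p-B_u)/\eta\}\big\},\qquad F_u(p)=\varepsilon p+\chi_u(p).$$

The function $F_u$ is an increasing piecewise-linear bijection with slope at most $\Lambda=1+1/\eta$.

*Step 2: the network.* There are two terminals, $0$ and $*$, both at potential zero. Let $\delta>0$ be a small rational constant.

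- Each edge $e$ of $H$ becomes a customer with $q_e\in[-1,1]$ and storage $1/\nu^2$. It is joined to $0$ with $L=1$ and $f(\phi)=2\phi$.
- Each vertex $u$ of $H$ becomes a node with zero production and storage $\delta n_u\tau_u$. It is joined to each incident $e$ with $L=\tau_u/\delta$ and $f(\phi)=2\phi/\delta$.
- Each $u$ is also joined to $*$ with $L=\varepsilon/\delta^2$ and $f_{u*}(\phi)=F_u^{-1}(\phi/\delta^2)$.

Assume $\varepsilon\le1/(10\Lambda)$. Taking $\lambda=1$ at $e$ and $\lambda=1/\tau_u$ at $u$ in (4) gives

$$C_e^*\le1+2\delta,\qquad C_u^*\le\delta\tau_u(n_u+2\Lambda\delta).$$

The storage requirement therefore holds for small $\delta$.

In the variables $\psi_e=\phi_{e0}$, $v_{eu}=\phi_{eu}/\delta$ and $y_u=\phi_{u*}/\delta^2$, the dynamics are

$$\begin{aligned}\nu^{-2}\dot\pi_e&=q_e-\psi_e-\delta\sum_{u\in e}v_{eu},&\dot\psi_e&=\pi_e-2\psi_e,\\ n_u\tau_u\dot\pi_u&=\sum_{e\ni u}v_{eu}-\delta y_u,&\tau_u\dot v_{eu}&=\pi_e-\pi_u-2v_{eu},\end{aligned}\tag{13}$$

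$$\varepsilon\dot y_u=\pi_u-F_u^{-1}(y_u).\tag{14}$$

*Step 3: uniform estimates.* Extend an admissible trajectory to negative times by its initial steady state. Let $X=(\pi,\psi,v)$, and let $X^\circ$ be the bounded solution of (13) with $\delta=0$ and the same input. Taking Laplace transforms gives

$$\pi_u^\circ=\frac1{n_u}\sum_{e\ni u}k_{\tau_u}*q_e.\tag{15}$$

The matrix $J$ of (13) at $\delta=0$ is block triangular. Its customer blocks have eigenvalues $-1\pm\mathrm i\omega$, and its vertex blocks have eigenvalues in $\{-1/\tau_u,-2/\tau_u\}$. There are finitely many block types, and each vertex block is driven by at most three customer blocks. Hence $\int_0^\infty\|e^{tJ}\|_\infty\,dt$ is bounded independently of $H$.

Let $N(t)=\sup_{t'\le t}\|X(t')\|_\infty$. By (14), $y_u$ always moves toward $F_u(\pi_u)$, so $|y_u(t)|\le1+N(t)$. Variation of constants gives a constant $K$ such that

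$$\|X^\circ(t)\|_\infty\le K,\qquad\|X(t)-X^\circ(t)\|_\infty\le K\delta\,(1+N(t)).$$

For $K\delta\le1/2$ it follows that $N\le2K+1$. We can thus fix $\delta$, independently of $H$ and $\varepsilon$, so that

$$|\pi_u-\pi_u^\circ|\le\eta,\qquad|\pi_u|+|\dot\pi_u|\le K'\tag{16}$$

at all times, for a constant $K'$.

The error $y_u-F_u(\pi_u)$ starts at zero. By (14), it is damped at rate at least $1/(\varepsilon\Lambda)$ and forced by a term of size at most $\Lambda K'$. Its absolute value is therefore at most $\varepsilon\Lambda^2K'$. Taking $\varepsilon$ to be a small rational constant divided by $m$ ensures that

$$\Big|\sum_uy_u-\sum_u\chi_u(\pi_u)\Big|\le\frac14.\tag{17}$$

*Step 4: the worst case.* Each convolution in (15) is at most $A_u$. For an edge $e=\{u,w\}$ of $H$, this yields

$$(A_u-\pi_u^\circ)+(A_w-\pi_w^\circ)\ge\frac13\big(A_u+A_w-(k_{\tau_u}+k_{\tau_w})*q_e\big)\ge\frac\Delta3\ge10\eta.$$

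If $\chi_u(\pi_u)>0$, then (16) gives $A_u-\pi_u^\circ<5\eta$. At any instant, such vertices therefore form an independent set. By (17), $\sum_uy_u\le\alpha(H)+1/4$.

Conversely, let $I$ be a maximum independent set. For $u\in I$ and $e\ni u$, choose $q_e(t)=\operatorname{sgn}k_{\tau_u}(t_0-t)$ on $[0,t_0]$. These choices are consistent, since no edge has two endpoints in $I$. For large $t_0$ we have $\pi_u^\circ(t_0)\ge A_u-\eta$ for all $u\in I$. Then $\chi_u(\pi_u(t_0))=1$ by (16), and $\sum_uy_u(t_0)\ge\alpha(H)-1/4$.

Finally, take $h_0=0$ and $h_*(q)=q$, so that the cost is $\delta^2\sum_uy_u$. Choose constant potential bounds wide enough never to bind. For an integer $k$, the cost bound $x=\delta^2(k-1/2)$ is feasible exactly when $\alpha(H)<k$. The network is constructed in polynomial time, which completes the proof. ∎

## VI. Illustration with Natural Gas Networks

Consider an isothermal gas network without compressors, divided into segments. A segment has length $l$, diameter $D$, cross-section $\mathcal A$ and Darcy friction factor $\beta$, and the speed of sound is $c_s$. We place pressures $p_i$ at the nodes and mass flows on the segments, and assign half the volume of each segment to each endpoint. This staggered discretization reads

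$$C_i\dot p_i=q_i-\sum_j\phi_{ij},\qquad L_{ij}\dot\phi_{ij}=p_i-p_j-\frac{w_{ij}\phi_{ij}|\phi_{ij}|}{p_i+p_j},\tag{18}$$

where

$$C_i=\sum_j\frac{\mathcal A_{ij}l_{ij}}{2c_s^2},\qquad L=\frac l{\mathcal A},\qquad w=\frac{\beta c_s^2l}{D\mathcal A^2}.$$

Its steady states obey the law $p_i^2-p_j^2=w\phi|\phi|$ used in [1]. The gas velocity in a segment is $v=2c_s^2\phi/(\mathcal A(p_i+p_j))$.

**Corollary 7 (Discretized Gas Networks).** *Consider the two extreme steady states of (18) and an admissible trajectory, all with positive pressures. Suppose that in each segment all three keep a common flow direction and satisfy*

$$\frac{\beta|v|}D\ge\gamma,\qquad\frac{\beta lv^2}{4Dc_s^2}\le\xi,$$

*for network-wide constants $\gamma>0$ and $\xi\le1$. If every segment has*

$$\gamma l\ge c_s\sqrt{8(1+\xi)},\tag{19}$$

*then the trajectory satisfies (6), with pressures in place of potentials.*

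*Proof.* With the direction fixed, the velocity bounds define a convex set of triples $(p_i,p_j,\phi_{ij})$. On this set, the right side of the flow equation has partial derivatives

$$1+\frac{\beta lv|v|}{4Dc_s^2},\qquad-\Big(1-\frac{\beta lv|v|}{4Dc_s^2}\Big),\qquad-\frac{L\beta|v|}D.$$

Integrating along the line between two states puts their difference in the form of Theorem 4, with $\bar a=1+\xi$ and $r=\gamma L$. For $\lambda_i=\gamma/2$, condition (19) gives

$$\kappa_{ij}=\frac{2(1+\xi)\mathcal A_{ij}}{\gamma l_{ij}}\le\lambda_i\frac{\mathcal A_{ij}l_{ij}}{2c_s^2}.$$

Summing over $j$ proves (7). Steady pressures are ordered by [1, Corollary 4], and the argument of (9) gives $y_{ij}\le\bar ax_i/r_{ij}\le\kappa_{ij}x_i$ initially. We conclude as in Theorem 1(a). ∎

For example, take $\beta=0.01$, $D=0.9$ m, $c_s=370$ m/s and speeds between 5 and 10 m/s. Segments of 20 km then satisfy (19), whatever the topology. Condition (19) fails under mesh refinement, so the corollary makes no claim about the underlying partial differential equations.

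## VII. Path Forward

For lumped networks, the two-scenario reduction of [1] extends without loss to arbitrarily fast withdrawals down to the storage (4). Any fixed relaxation of that bound admits both exponential errors and coNP-hard instances. Three questions remain.

- Theorems 2 and 3 use dissipation functions that act like check valves and flow limiters. It is open whether they hold, for every $\theta<1$, with quadratic friction alone.
- The cascade of Section IV uses widely separated time scales and impedances. We do not know the largest overshoot when all parameters lie within a fixed ratio.
- Theorem 1 is exact when the terminal set is allowed to vary. For a prescribed terminal set, a nonlocal condition might require less storage.
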